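# Tight Regret Bounds for Infinite-armed Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with infinite action sets in $\mathbb R^d$ whose mean reward is a real-analytic function of a bounded number of unknown linear forms and other parameters. This covers every neural network of fixed width and depth with analytic activations and bounded weights. We make no identifiability or distributional assumption. On ellipsoids, one integer $q$ attached to the architecture determines the minimax regret over $T$ periods. The regret is $\tilde\Theta(\sqrt{d^{\max\{q,2\}}T})$ when the action set is fixed, and $\tilde\Theta(\sqrt{d^{q+1}T})$ when it changes adaptively. We also obtain $\mathrm{poly}(d)\,\tilde O(\sqrt T)$ regret on boxes, simplices and matroid polytopes, and $\mathrm{poly}(d)\,\tilde O(T^{2/3})$ regret on all convex sets. For general analytic models, the exponent $2/3$ cannot be improved, and arbitrary action sets admit no bound $\mathrm{poly}(d)\,T^{1-\epsilon}$.

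## 1 Introduction

In an infinite-armed contextual bandit, a player is shown a set $D_t\subseteq\mathbb R^d$ in each of $T$ periods. The player picks $x_t\in D_t$ and is paid
$$r_t=f^*(x_t)+\xi_t .$$
The function $f^*$ is unknown. Given the past and $x_t$, the noise $\xi_t$ is centered and $1$-sub-Gaussian. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in D_t}f^*(x)-f^*(x_t)\Big).$$

For linear $f^*$, Li et al. (2019, 2021) showed that the minimax regret is $d\sqrt{T\log T}$ up to iterated logarithms. The latter paper asks about generalized linear models and other variants. We treat the class
$$f^*(x)=g(Wx,\eta),\qquad W\in\mathbb R^{k\times d},\quad \eta\in\mathbb R^p,$$
where $g$ is a known analytic function and $(W,\eta)$ is unknown. In a neural network, $W$ is the first layer and $\eta$ collects the other weights and the biases. We fix $g$ and ask how the regret grows with $d$ and $T$.

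### 1.1 Definition of models, action domains and flatness

Let $B^n$ be the Euclidean unit ball of $\mathbb R^n$. We assume that $g$ is real-analytic on a neighborhood of $[-1,1]^{k+p}$ and is not independent of its first $k$ variables. A *model* is a function $f(x)=g(Wx,\eta)$ on $B^d$ with $\|W\|_{\rm op}\le1$ and $\eta\in[-1,1]^p$. Other bounded ranges are covered by rescaling the arguments of $g$.

We call $g$ *scalable* if, for all $\eta$ and $|\lambda|\le1$, some $\eta'\in[-1,1]^p$ satisfies $g(\cdot,\eta')=\lambda g(\cdot,\eta)$. A network with a linear output layer is scalable. Only the lower bounds use this property.

Each $D_t$ is a compact subset of $B^d$ and may depend on $f^*$ and on the history. A policy maps the history and $D_t$ to a distribution on $D_t$; we leave measurable selections implicit. An *ellipsoid* is an affine image of a Euclidean ball, possibly off-center or of lower dimension.

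The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $g$. The symbols $\tilde O$ and $\tilde\Theta$ also hide a power of $\log T$ that depends only on $g$. We take $T\ge3$.

For a function $\varphi$ of one variable, let $|\varphi|_\ell$ be the Euclidean norm of its Taylor coefficients at $0$ of orders $0,\dots,\ell$. Consider the functions
$$\varphi(\tau)=g(z+\tau v,\eta)-g(z,\eta),\qquad z\pm v\in B^k,\quad \eta\in[-1,1]^p. \tag{1}$$
The **flatness order** $q$ is the least integer such that all of them satisfy $\max_{[-1,1]}|\varphi|\lesssim|\varphi|_q$. It is at least $1$, it does not involve $d$, and Lemma 6 shows that it is finite.

### 1.2 Existing work and our results

**Table 1.** Minimax regret on ellipsoids, divided by $\sqrt T$, up to logarithms. Rates marked † were known (the nonlinear ones on the centered ball). Appendix B computes the values of $q$.

| Model | $q$ | Fixed set | Changing sets |
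|---|---|---|---|
| linear | $1$ | $d$ † | $d$ † |
| $\eta\langle w,x\rangle^j$, $j\ge2$ | $j$ | $d^{j/2}$ † | $d^{(j+1)/2}$ |
| two tanh neurons | $3$ | $d^{3/2}$ | $d^2$ |
| $k$ cosine neurons | $2k$ | $d^k$ | $d^{k+1/2}$ |
| **any scalable analytic $g$** | $q$ | $d^{\max\{q,2\}/2}$ | $d^{(q+1)/2}$ |

In the linear case, Zhang (2022) obtains $O(d\sqrt{T\log T})$ even for adaptive action sets.

The closest nonlinear results concern a fixed ball and particular families. Lattimore and Hao (2021) solve phase retrieval. Huang et al. (2021) treat low-rank polynomials, and Rajaraman et al. (2024) treat a single neuron. Djolonga et al. (2013) and Tyagi et al. (2016) allow several linear forms, under a non-degeneracy condition on the gradient.

General bounds use the eluder dimension (Russo and Van Roy, 2013) or the effective dimension of a kernel (Valko et al., 2013; Zhou et al., 2020). For ReLU the eluder dimension is exponential in $d$ (Dong et al., 2021; Li et al., 2022). For analytic $g$, polynomial approximation gives a linear bandit of dimension $\binom{d+O(\log T)}{d}$, which is not $\mathrm{poly}(d,\log T)$. We know of no earlier bound $\mathrm{poly}(d,\log T)\sqrt T$ that holds for all networks of even two tanh neurons on a ball.

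**Theorem 1 (Informal).** *For every scalable analytic $g$, the minimax regret is $\tilde\Theta(\sqrt{d^{\max\{q,2\}}T})$ for a fixed ellipsoid and $\tilde\Theta(\sqrt{d^{q+1}T})$ for adaptively changing ellipsoids.*

Changing action sets therefore cost only logarithmic factors when $q=1$, as in the linear case. They cost a factor $\sqrt d$ in every other case. Theorems 2 and 5 describe what happens beyond ellipsoids.

### 1.3 Proof techniques

**Exploring along segments.** On a segment, the difference of two models is controlled by a bounded number of Taylor coefficients. This is the classical Bautin ideal argument (Françoise and Yomdin, 1997). The coefficients are polynomials in the direction of the segment, so linear experimental design applies to segments in place of actions.

**A dimension-free pigeonhole argument.** Two models can agree to an order higher than $q$. But each model is constant along most directions, and there the order $q$ suffices to compare it with any other. We show that a bounded number of refits makes these comparisons decisive.

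**Layers defined by a single model.** We use the layered elimination of Auer (2002), Chu et al. (2011) and Li et al. (2021), and keep each layer a superlevel set of one model. The layers are mixed through a reduction to online regression, as in Foster and Rakhlin (2020). Our certificates are noisy analogues of the specifying sets of Hegedűs (1995), and are related to nonlinear designs (Agarwal et al., 2024; Qin and Zhang, 2026).

**Amplifying and deleting weak correlations.** On a fixed set, a noisy power method (Hardt and Price, 2014) amplifies a weak correlation with the rows of $W$. Gradual amplification also underlies Lattimore and Hao (2021) and Huang et al. (2021). An adversary can prevent it by deleting each direction in which the player finds a correlation.

## 2 Algorithm design and main results

For the upper bounds we assume $|g|\le1$, after dividing the rewards by a constant. Write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm.

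Fix $\kappa\ge1$. A distribution $\pi$ on a set $N$ is a *certificate for $(N,\bar f,s)$* if all models $f,f'$ satisfy
$$\|f-\bar f\|_\pi,\ \|f'-\bar f\|_\pi\le s/\sqrt\kappa\quad\Longrightarrow\quad\sup_N|f-f'|\le s .$$
The function $\bar f$ need not be a model.

Let $\mathcal F_0$ be a finite set of models that approximates every model within $1/T$ on $B^d$. A net of the parameters gives $H:=16\ln|\mathcal F_0|+16\lesssim d\log T$.

> **Algorithm 1.** Set $\zeta_0=\lfloor\frac12\log_2(T/(\kappa H))\rfloor$ and $s_\zeta=2^{-\zeta}/16$. In period $t$:
>
> 1. Let $\bar f_t$ be the average of $f\in\mathcal F_0$ with weights proportional to $\exp(-\frac14\sum_{i<t}(r_i-f(x_i))^2)$. Set $N_0=D_t$.
> 2. For $\zeta=0,\dots,\zeta_0$:
>    - Choose a certificate $\pi_\zeta$ for $(N_\zeta,\bar f_t,s_\zeta)$.
>    - Look for a model $\hat f$ with $\|\hat f-\bar f_t\|_{\pi_j}\le s_j/\sqrt\kappa$ for all $j\le\zeta$, and form
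>    $$N'=\{x\in D_t:\hat f(x)\ge\max\nolimits_{D_t}\hat f-2^{-\zeta}\}. \tag{2}$$
>    - If $\hat f$ exists and $N'\subseteq N_\zeta$, set $N_{\zeta+1}=N'$. Otherwise set $N_{\zeta+1}=N_\zeta$.
> 3. Draw $\zeta\in\{0,\dots,\zeta_0\}$ with probability proportional to $2^\zeta$, and play $x_t\sim\pi_\zeta$.

Lemma 9 gives the value of $\kappa$ and shows that the certificates exist. If $T<\kappa H$, the bounds below hold for any policy. The integer $\nu\ge q$ comes from Lemma 6 and depends only on $g$.

**Theorem 2.** *For every analytic $g$ and every model $f^*$, the following hold.*

*(i) If each $D_t$ is an ellipsoid, Algorithm 1 has $\mathbb E R_T\lesssim\sqrt{d^{q+1}T}\,\log^{k+3/2}T$.*

*(ii) If each $D_t$ is a polytope with at most $m\ge1$ edge directions, Algorithm 1 has $\mathbb ER_T=\tilde O\big(\sqrt{m^{k(k+1)}d^{\nu+1}T}\big)$.*

*(iii) If each $D_t$ is convex, or only star-shaped, some policy has $\mathbb ER_T\lesssim(d^{\nu+1}\log T)^{1/3}T^{2/3}$.*

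Boxes, simplices, $\ell_1$ balls, matroid polytopes and their affine images satisfy (ii) with $m=O(d^2)$.

**Theorem 3.** *If all $D_t$ equal one ellipsoid, some policy has $\mathbb ER_T=\tilde O(\sqrt{d^{\max\{q,2\}}T})$.*

The next theorem matches Theorems 2(i) and 3. All lower bounds use standard Gaussian noise.

**Theorem 4.** *Let $g$ be scalable. There is a constant $C$ such that, for $d\ge C$ and $T\ge d^C$, every policy has*

*(i) $\mathbb ER_T\gtrsim\sqrt{d^{\max\{q,2\}}T}$ for some model and some fixed ellipsoid;*

*(ii) $\mathbb ER_T\gtrsim\sqrt{d^{q+1}T/\log^qT}$ for some model and some adaptively chosen ellipsoids.*

Some restriction on the action sets is necessary. Define the entire function
$$\sigma(a)=a+\sum_{i\ge3}\frac{a^{i!}}{(i!)!},$$
whose derivative lies in $[0.99,1.01]$ on $[-1,1]$.

**Theorem 5.** *Each statement holds along a sequence with $T\to\infty$ and $d=T^{o(1)}$.*

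*(i) For $g(a,b)=\sigma(a)-b$, the minimax regret on some fixed compact set is $T^{1-o(1)}$.*

*(ii) Let $m\ge3$ and $g(u,a,b,\eta)=\|u\|^2+\eta(\sigma(a)-b)$ with $u\in\mathbb R^{m+1}$. The minimax regret on some fixed convex set is at least $T^{2/3-1/(3m)-o(1)}$.*

## 3 Proof of Theorem 2

### 3.1 Uniform error bounds along segments

For $z_0,z_1,z_0',z_1'\in B^k$ and $\eta,\eta'\in[-1,1]^p$, consider
$$\varphi(\tau)=g((1-\tau)z_0+\tau z_1,\eta)-g((1-\tau)z_0'+\tau z_1',\eta'). \tag{3}$$
The restriction of a difference of two models to a segment in $B^d$ has this form, whatever $d$ is.

**Lemma 6.** *There are an integer $\nu$ and a complex neighborhood $U$ of $[0,1]$ such that every function (3) satisfies*
$$\sup_U|\varphi|\lesssim|\varphi|_\nu\lesssim\|\varphi\|_{L^2[0,1/4]} .$$

*Proof.* Collect the parameters of (3) in a vector $\omega$, which ranges over a compact set $\Omega$. Choose bounded connected open sets $U,U'\subset\mathbb C$ with $[0,1]\subset U$ and $\overline U\subset U'$, such that $\varphi_\omega(\tau)$ is jointly holomorphic for $\omega$ near $\Omega$ and $\tau\in U'$.

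Fix $\omega_0\in\Omega$. Let $\mathcal O$ be the ring of holomorphic germs at $\omega_0$, with maximal ideal $\mathfrak m$. The Taylor coefficients $a_j(\omega)$ of $\varphi_\omega$ at $0$ generate an ideal $I$. Since $\mathcal O$ is Noetherian, $I$ is generated by $a_0,\dots,a_{\nu_0}$ for some $\nu_0$.

For each $n$, consider the class of $\omega\mapsto\varphi_\omega(\tau)$ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^n)$. It is holomorphic in $\tau$, and all its Taylor coefficients at $0$ vanish. So it is zero on $U'$.

Let $\tau_0\in\overline U$, and let $\mathcal O'$ be the ring of germs at $(\omega_0,\tau_0)$. By the last paragraph, the Taylor polynomial of $\varphi$ in $\omega$ of degree below $n$ is a combination of elements of $I+\mathfrak m^n$ with coefficients holomorphic in $\tau$. Hence $\varphi\in(I+\mathfrak m^n)\mathcal O'$ for all $n$.

Krull's intersection theorem gives $\varphi\in I\mathcal O'$. Therefore $|\varphi_\omega(\tau)|\le C|\varphi_\omega|_{\nu_0}$ near $(\omega_0,\tau_0)$. Compactness of $\Omega\times\overline U$ proves the first inequality.

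If the second failed, there would be functions $\varphi_n/|\varphi_n|_\nu$ tending to $0$ in $L^2[0,1/4]$. They are uniformly bounded on $U$. By Montel's theorem, a subsequence converges to a holomorphic $\psi$ with $|\psi|_\nu=1$ that vanishes on $[0,1/4]$. This is impossible. ∎

If $\varphi$ has the form (1), then $\varphi(\tau)$ and $\varphi(-\tau)$ both have the form (3). Thus $q\le\nu$.

By Fact 1 of Appendix A, there is a polynomial $\tilde g$ of degree $J\lesssim\log T$ whose derivatives up to order $\nu$ are within $T^{-2}$ of those of $g$. If $F$ is a model or a difference of models, $\tilde F$ denotes the polynomial obtained by replacing $g$ with $\tilde g$.

For a segment $e=[b,b+v]$, write $F_e(\tau)=F(b+\tau v)$. Because $\|W\|_{\rm op}\le1$, we have $|F_e-\tilde F_e|_\nu\lesssim T^{-2}$ for every $e\subseteq B^d$.

**Lemma 7.** *Let $\Sigma$ be a family of segments in $B^d$ whose starting points lie in a union of $M$ affine subspaces of dimension at most $m\le2k$. For each $\ell\le\nu$ there is a distribution $\pi$ on the union of the segments such that every difference $F$ of two models satisfies*
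$$\sup_{e\in\Sigma}|F_e|_\ell\lesssim\sqrt{Md^\ell\log^mT}\,\big(\|F\|_\pi+1/T\big).$$

*Proof.* Assign each segment to one subspace containing its starting point. For $j\le\ell$, the $j$th Taylor coefficient of $\tilde F_e$ is a polynomial of degree at most $j$ in $v$, and of degree at most $J$ in the coordinates of $b$ in its subspace.

As functions on $\Sigma$, all these coefficients therefore lie in one linear space of dimension
$$K\le M\tbinom{J+m}{m}\tbinom{d+\ell}{\ell}\lesssim Md^\ell\log^mT .$$
The Kiefer–Wolfowitz theorem (Fact 2) gives a distribution $\mu$ on $\Sigma$ with $\sup_e|\tilde F_e|_\ell^2\le2K\,\mathbb E_\mu|\tilde F_e|_\ell^2$ for all $F$.

Let $\pi$ be the law of a uniform point on a segment drawn from $\mu$. Lemma 6 gives $\mathbb E_\mu|F_e|_\ell^2\lesssim\|F\|_\pi^2$. The bound on $|F_e-\tilde F_e|_\nu$ completes the proof. ∎

### 3.2 Existence of certificates

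A *superlevel set* is a nonempty set $\{x\in D:f_0(x)\ge c\}$, where $f_0$ is a model. Every $N_\zeta$ in Algorithm 1 is one.

Let $N$ be a superlevel set in an ellipsoid $D$. Choose affine coordinates in which $D$ is a unit ball. Each model then depends only on the orthogonal projection onto a subspace of dimension at most $k$, which we call its *index space*.

Let $S_0$ be the index space of $f_0$. Then $N$ is a union of slices
$$B_u=\{u+y:\ y\in S_0^\perp,\ \|y\|\le\varrho\},\qquad u\in S_0,\quad\varrho=\sqrt{1-\|u\|^2}.$$
For a model $f$, let $S_f$ be the projection of its index space onto $S_0^\perp$. Let $\Sigma_f$ consist of the segments $[b,b+v]$ such that, for some slice $B_u\subseteq N$,
$$b-u\in S_f,\qquad v\in S_0^\perp,\qquad \|b-u\|,\|v\|\le\varrho/2 .$$
Both $b+v$ and $b-v$ then lie in $B_u$. Define the seminorm $[F]_f=\sup_{e\in\Sigma_f}|F_e|_q$.

**Lemma 8.** *Let $n=5^{4k^2}+1$. Suppose that the models $f,f_1,\dots,f_{n+1}$ satisfy $[f_j-f]_{f_i}\le\delta$ whenever $i<j$. Then $\sup_N|f_{n+1}-f|\lesssim\delta$.*

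The idea is to find two index spaces in nearly the same position relative to $f$ and $f_{n+1}$. We start on the first and move orthogonally to the second.

*Proof.* Put $F=f_{n+1}-f$ and $E=S_f+S_{f_{n+1}}$. Let $P$ and $P_i$ be the orthogonal projections onto $E$ and $S_{f_i}$. On a slice $B_u$ we have $F(u+y)=F(u+Py)$.

The operators $PP_iP$ on $E$ lie in the unit ball of a normed space of dimension at most $4k^2$. By volume, there are $i<j\le n$ with $\|PP_iP-PP_jP\|_{\rm op}\le1/2$.

Fix a slice $B_u\subseteq N$ and $y\in E$ with $\|y\|\le\varrho/2$. Set $b=u+P_iy$ and $v=y-P_jy$. The segment $[b,b+v]$ belongs to $\Sigma_{f_i}$, and $f_j$ is constant on it.

On this segment, each of $f-f_j$ and $f_{n+1}-f_j$ is thus a constant plus a function of the form (1). Their seminorms $[\cdot]_{f_i}$ are at most $2\delta$. The definition of $q$ shows that both are $O(\delta)$ at $b+v$. Hence
$$|F(u+Gy)|=|F(b+v)|\lesssim\delta,\qquad G=I+PP_iP-PP_jP .$$

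The least singular value of $G$ on $E$ is at least $1/2$. So $|F(u+y')|\lesssim\delta$ for all $y'\in E$ with $\|y'\|\le\varrho/4$. Lemma 6, applied to radial segments, extends this to $\|y'\|\le\varrho$. These points give every value of $F$ on $B_u$. ∎

**Lemma 9.** *Let $N$ be a superlevel set in $D$. A certificate for $(N,\bar f,s)$ exists for every bounded measurable $\bar f$ and every $s\ge\sqrt\kappa/T$, where, for a large constant $C$,*

- *$\kappa=Cd^q\log^{2k}T$ if $D$ is an ellipsoid;*
- *$\kappa=Cm^{k(k+1)}d^\nu\log^kT$ if $D$ is a polytope with at most $m$ edge directions.*

*Proof.* Let $D$ be an ellipsoid. Take $n$ from Lemma 8 and put $\delta=s\sqrt{n/\kappa}$. Start from any model $f_1$. Given $f_i$, let $\pi^i$ be the distribution that Lemma 7 assigns to $\Sigma_{f_i}$ with $\ell=q$. The starting points lie in $S_0+S_{f_i}$, which has dimension at most $2k$.

Choose $f_{i+1}$ within $\delta$ of $\bar f$ in each of $\|\cdot\|_{\pi^1},\dots,\|\cdot\|_{\pi^i}$ if possible, and arbitrarily otherwise. Let $\pi$ be the average of $\pi^1,\dots,\pi^n$.

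Suppose $f$ and $f'$ are within $s/\sqrt\kappa$ of $\bar f$ in $\|\cdot\|_\pi$. Then they are within $\delta$ of it in every $\|\cdot\|_{\pi^i}$, so all the choices above were possible. Redefine $f_{n+1}=f'$. For $i<j$ we have $\|f_j-f\|_{\pi^i}\le2\delta$. Lemmas 7 and 8 give
$$\sup_N|f-f'|\lesssim\sqrt{d^q\log^{2k}T}\,\big(s/\sqrt\kappa+1/T\big).$$
This is at most $s$ when $C$ is large.

Now let $D$ be a polytope, and let $W$ be the matrix of the model that defines $N$. Each vertex of $WD$ is the unique maximizer of some functional $\langle\xi,\cdot\rangle$. The signs of $\langle\xi,We\rangle$, over the edge directions $e$, determine which vertices of $D$ maximize $\langle\xi,W\cdot\rangle$. There are at most $(2m+1)^k$ sign patterns, so $WD$ has at most that many vertices (cf. Onn and Rothblum, 2004).

Fix a preimage in $D$ of each vertex. For $x\in N$, write $Wx$ as a convex combination of at most $k+1$ vertices, and let $b$ be the same combination of their preimages. Then $Wb=Wx$, so $[b,x]\subseteq N$.

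These starting points lie in at most $(2m+1)^{k(k+1)}$ affine subspaces of dimension at most $k$. Apply Lemma 7 with $\ell=\nu$. Since $|F(x)|\lesssim|F_{[b,x]}|_\nu$ by Lemma 6, the resulting distribution is a certificate when $C$ is large. ∎

### 3.3 Regret upper bound in a single period

Fix a period with action set $D$. Let $V=\max_Df^*$ and $\Gamma(a)=\{x\in D:f^*(x)\ge V-a\}$. Call $N_j$ *correct* if
$$\Gamma(\tfrac74 2^{-j})\subseteq N_j\subseteq\Gamma(\tfrac94 2^{-j}).$$
The set $N_0=D$ is correct.

**Lemma 10.** *Let $D=N_0\supseteq\dots\supseteq N_\zeta$ be correct, and let $|\hat f-f^*|\le s_j$ on $N_j$ for all $j\le\zeta$. Then the set (2) lies in $N_\zeta$ and is correct as layer $\zeta+1$.*

*Proof.* Let $x\in D\setminus N_\zeta$, and let $j<\zeta$ be the last layer containing $x$. Then $f^*(x)<V-\frac782^{-j}$, so
$$\hat f(x)<V-\tfrac{13}{16}2^{-j}\le V-\tfrac{13}{8}2^{-\zeta}.$$
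The set $N_\zeta$ contains a maximizer of $f^*$. It follows that $|\max_D\hat f-V|\le2^{-\zeta}/16$ and that $N'\subseteq N_\zeta$.

On $N_\zeta$, the gaps $\max_D\hat f-\hat f$ and $V-f^*$ differ by at most $2^{-\zeta}/8$. Hence $\Gamma(\frac782^{-\zeta})\subseteq N'\subseteq\Gamma(\frac982^{-\zeta})$. ∎

Let $\mathcal E_t$ be the expectation of $(\bar f_t(x_t)-f^*(x_t))^2$ given the history and $D_t$.

**Lemma 11.** *The conditional expected regret of Algorithm 1 in period $t$ is at most $3(\zeta_0+1)2^{-\zeta_0}+1152\,\kappa\,2^{\zeta_0}\mathcal E_t$.*

*Proof.* Let $\zeta^*$ be the first layer with $\|\bar f_t-f^*\|_{\pi_\zeta}>s_\zeta/\sqrt\kappa$, or $\zeta_0$ if there is none. For $\zeta<\zeta^*$, the model $f^*$ is a valid choice of $\hat f$. So some $\hat f$ is found, and the certificates give $|\hat f-f^*|\le s_j$ on $N_j$ for $j\le\zeta$. By Lemma 10, the layers $0,\dots,\zeta^*$ are correct. Later layers lie in $N_{\zeta^*}$ by construction.

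Layer $\zeta$ is drawn with probability between $2^{\zeta-\zeta_0-1}$ and $2^{\zeta-\zeta_0}$. The expected regret is therefore at most
$$\tfrac94(\zeta_0+1)2^{-\zeta_0}+\tfrac942^{-\zeta^*}\mathbf 1\{\zeta^*<\zeta_0\}.$$
If $\zeta^*<\zeta_0$, then $\mathcal E_t\ge2^{\zeta^*-\zeta_0-1}s_{\zeta^*}^2/\kappa$. This says that $2^{-\zeta^*}\le512\,\kappa\,2^{\zeta_0}\mathcal E_t$. ∎

### 3.4 The regression bound, and completing the proof

The following bound for exponential weights is standard.

**Lemma 12.** *Under any policy, $\mathbb E\sum_t\mathcal E_t\le H$.*

*Proof.* Put $\Delta_t(f)=f(x_t)-f^*(x_t)$ and
$$Z_t=\frac1{|\mathcal F_0|}\sum_{f\in\mathcal F_0}\exp\Big(-\frac14\sum_{i\le t}\big(\Delta_i(f)^2-2\Delta_i(f)\xi_i\big)\Big).$$
Write $\langle\cdot\rangle$ for the average under the weights of period $t$. Conditionally on the past and $x_t$, Jensen's inequality and $\Delta_t^2\le4$ give
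$$\mathbb E\ln\frac{Z_t}{Z_{t-1}}\le\ln\big\langle e^{-\Delta_t^2/8}\big\rangle\le-\frac{\langle\Delta_t^2\rangle}{16}\le-\frac{(\bar f_t(x_t)-f^*(x_t))^2}{16}.$$
The member of $\mathcal F_0$ nearest to $f^*$ gives $\mathbb E\ln Z_T\ge-\ln|\mathcal F_0|-1$. Summing over $t$ proves the claim. ∎

For parts (i) and (ii), note that $s_{\zeta_0}\ge\sqrt{\kappa H/T}/16\ge\sqrt\kappa/T$, so Lemma 9 applies to every layer. Lemmas 11 and 12 give $\mathbb ER_T\lesssim\sqrt{\kappa HT}\log T$. Substituting $\kappa$ and $H$ proves both parts.

For part (iii), apply Lemma 7 with $M=1$, $m=0$ and $\ell=\nu$ to the segments from a star center of $D_t$. With Lemma 6, this gives a distribution $\pi$ on $D_t$ such that
$$\sup_{D_t}|F|\le\sqrt\kappa\,(\|F\|_\pi+1/T),\qquad\kappa\lesssim d^\nu .$$
Let $\hat f$ be a model nearest to $\bar f_t$ in $\|\cdot\|_\pi$. Sample from $\pi$ with probability $\gamma=(\kappa H/T)^{1/3}$, and otherwise maximize $\hat f$.

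We have $\|\hat f-f^*\|_\pi\le2\|\bar f_t-f^*\|_\pi\le2\sqrt{\mathcal E_t/\gamma}$. By Cauchy–Schwarz and Lemma 12,
$$\mathbb ER_T\le2\gamma T+4\sqrt{\kappa HT/\gamma}+2\sqrt\kappa\lesssim(\kappa H)^{1/3}T^{2/3}.$$
This proves Theorem 2. ∎

## 4 Proof of Theorem 3

We may assume $d\le T$. On a fixed ellipsoid we estimate the Taylor coefficients in Lemma 8 directly, using their low rank.

### 4.1 Learning a low-rank form

The norm of a multilinear form is its supremum over unit vectors.

**Lemma 13.** *Let $\mathsf A$ be a symmetric $j$-linear form on $\mathbb R^n$, with $j\le q$ and $n\le d$. Suppose it depends on each argument only through its projection onto an unknown subspace $S$ of dimension at most $k$. Suppose also that any value of $\mathsf A$ at vectors in $B^n$ can be obtained to accuracy $\alpha$ at cost $\alpha^{-2}$. Then, with probability at least $1-T^{-2}$, one can estimate $\mathsf A$ within $\delta$ at cost $\tilde O(d^{\max\{j,2\}}/\delta^2)$.*

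*Proof.* For $j\le1$, estimate every coordinate to accuracy $\delta/\sqrt d$. Assume $j\ge2$.

Put $L=\lceil\log_2 2n\rceil$ and $\gamma=1/(4L)$. For $0\le\ell\le L$, draw a uniformly random subspace $E_\ell$ of dimension $m_\ell=\min\{n,2^\ell m_0\}$, and put $\rho_\ell=\sqrt{m_\ell/n}$. By Fact 3, some $m_0=\tilde O(1)$ ensures that, with probability at least $1-T^{-2}$,
$$(1-\gamma)\rho_\ell\|x\|\le\|P_{E_\ell}x\|\le(1+\gamma)\rho_\ell\|x\|\qquad(x\in S,\ \ell\le L). \tag{4}$$
Taking adjoints gives two consequences. First, $\|P_Sv\|\le(1+\gamma)\rho_\ell\|v\|$ for $v\in E_\ell$. Second, each $x\in S$ equals $P_Sv$ for some $v\in E_0$ with $\|v\|\le2\|x\|/\rho_0$.

*Matrices.* Let $A$ be a symmetric matrix with range in $S$, and fix $\epsilon>0$. Set $Y_0=E_0$. Given $Y_{\ell-1}$, estimate the map $P_{E_\ell}A:Y_{\ell-1}\to E_\ell$ entry by entry, with operator-norm error at most $\epsilon\rho_\ell\rho_{\ell-1}$. Let $Y_\ell\subseteq E_\ell$ be the range of the estimate. Then $\dim Y_\ell\le m_0$, and the step costs at most
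$$\frac{(m_\ell m_0)^2}{(\epsilon\rho_\ell\rho_{\ell-1})^2}\le\frac{2m_0^2n^2}{\epsilon^2}.$$

Define $\epsilon_\ell=\|(P_{E_\ell}-P_{Y_\ell})A\|_{\rm op}/\rho_\ell$, so that $\epsilon_0=0$. Let $v\in E_\ell$ be a unit vector orthogonal to $Y_\ell$. By symmetry of $A$, we have $\|P_{Y_{\ell-1}}Av\|\le\epsilon\rho_\ell\rho_{\ell-1}$. Since $Av=AP_Sv\in S$, inequality (4) gives
$$(1-\gamma)\rho_{\ell-1}\|Av\|\le\|P_{E_{\ell-1}}Av\|\le\epsilon\rho_\ell\rho_{\ell-1}+\epsilon_{\ell-1}\rho_{\ell-1}(1+\gamma)\rho_\ell .$$
Thus $(1-\gamma)\epsilon_\ell\le\epsilon+(1+\gamma)\epsilon_{\ell-1}$. As $E_L=\mathbb R^n$, we obtain $\|(I-P_{Y_L})A\|_{\rm op}\lesssim L\epsilon$.

*General forms.* Apply this to each matrix obtained by fixing $j-2$ arguments of $\mathsf A$ at vectors of an orthonormal basis of $E_0$. Let $Y$ be the sum of the resulting subspaces, so that $\dim Y=\tilde O(1)$.

Any unit argument of $\mathsf A$ may be replaced by a vector of $E_0$ with the same projection onto $S$, whose coordinates have $\ell_1$ norm at most $2\sqrt{m_0}/\rho_0=2\sqrt n$. Hence, for unit vectors $y_i$,
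$$|\mathsf A(y_1,\dots,y_{j-1},(I-P_Y)y_j)|\lesssim n^{(j-2)/2}L\epsilon .$$
Take $\epsilon=c\,\delta\,n^{-(j-2)/2}/L$ with $c$ small. By symmetry and telescoping, $\mathsf A$ is within $\delta/2$ of $\mathsf A(P_Y\cdot,\dots,P_Y\cdot)$. This last form has $\tilde O(1)$ entries, which we estimate directly. The total cost is $\tilde O(n^j/\delta^2)$. ∎

### 4.2 The phased policy

Let $N$ be a superlevel set, and use the notation of Section 3.2. Let $b$ lie within $\varrho/2$ of the center of a slice of $N$. Write $\mathsf A_{b,j}(f)$ for the $j$th derivative of $f$ at $b$, multiplied by $(\varrho/2)^j$ and restricted to $S_0^\perp$. This form satisfies the rank assumption of Lemma 13.

**Obtaining values of the form.** For $y\in S_0^\perp$ with $\|y\|\le1$,
$$\mathsf A_{b,j}(f^*)(y,\dots,y)=\varphi^{(j)}(0),\qquad\varphi(\tau)=f^*(b+\tau\varrho y/2).$$
Let $Q$ be the polynomial of degree at most $J$ with $\int_0^1QP=P^{(j)}(0)$ for all polynomials $P$ of degree at most $J$. Its Legendre expansion and Markov's inequality for polynomials give $\max_{[0,1]}|Q|\le(J+1)^2(2J^2)^j$.

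Play $b+\tau\varrho y/2\in N$ with $\tau$ uniform on $[0,1]$, and multiply the reward by $Q(\tau)$. Comparison with $\tilde g$ shows that this estimates $\varphi^{(j)}(0)$ with bias $\tilde O(T^{-2})$. Its sub-Gaussian parameter is $\tilde O(1)$. By polarization, a general value of the form is a bounded combination of $2^j$ diagonal values.

We allot $\tilde O(\alpha^{-2})$ periods to a request of accuracy $\alpha$, with a large logarithmic factor. Any request completed within the horizon then has $\alpha\ge T^{-1/2}$, has bias at most $\alpha/2$, and fails with probability at most $T^{-2}$.

**Learning $f^*$ within $s$ on $N$.** Start from any model $f_1$. Given $f_i$, consider the polynomials of degree at most $J$ in $(b,\varrho)$, as functions of the starting points $b$ of $\Sigma_{f_i}$. They form a space of dimension $K=\tilde O(1)$. Choose a barycentric spanner $b_1,\dots,b_K$ for it (Fact 2).

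For fixed $y$, the function $\mathsf A_{b,j}(\tilde F)(y,\dots,y)$ belongs to this space. Hence every difference $F$ of two models satisfies
$$[F]_{f_i}\lesssim K\Big(\max_{l\le K,\,j\le q}\|\mathsf A_{b_l,j}(F)\|+T^{-2}\Big). \tag{5}$$
Estimate all the forms $\mathsf A_{b_l,j}(f^*)$ within $\delta$ by Lemma 13. Let $f_{i+1}$ be any model whose forms are within $\delta$ of all estimates made so far. If no step has failed, $f^*$ is such a model.

If the procedure ends within the horizon, then $\delta\ge T^{-1/2}$. After the constant number of steps in Lemma 8, inequality (5) gives a model within $O(K\delta)$ of $f^*$ on $N$. Take $\delta=s/\tilde O(1)$. The procedure then reaches accuracy $s$ in at most $\Lambda/s^2$ periods, where $\Lambda=\tilde O(d^{\max\{q,2\}})$.

**Phases.** Set $N_0=D$. In phase $\zeta$, find a model $h_\zeta$ within $s_\zeta/2$ of $f^*$ on $N_\zeta$. Choose a model $\hat f$ within $s_j/2$ of $h_j$ on $N_j$ for all $j\le\zeta$; again $f^*$ qualifies. Define $N_{\zeta+1}$ by (2). If a required model does not exist, continue arbitrarily.

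Except with probability $O(1/T)$, no step fails, and Lemma 10 shows that every $N_\zeta$ is correct. Phase $\zeta$ then lasts $O(\Lambda4^\zeta)$ periods, each with regret $O(2^{-\zeta})$. The phases with $4^\zeta\le T/\Lambda$ contribute $O(\sqrt{\Lambda T})$ in total. Each later period contributes $O(\sqrt{\Lambda/T})$. This proves Theorem 3. ∎

## 5 Proof of Theorem 4

### 5.1 The hard instances

Take $(z,v,\eta)$ as in (1) with $v\ne0$, and put $\Delta=1-\|z\|^2$. Then $\|v\|^2\le\Delta$ and $|\langle z,v\rangle|\le\Delta/2$. With $\beta^2=\Delta/2$ and $\alpha^2=1-\beta^2$, it follows that
$$\|sz+tv/2\|^2\le\alpha^2s^2+\beta^2t^2\qquad(s,t\in\mathbb R).$$
So for each $w\in B^{d-1}$, the map $W(x_0,x')=x_0z/\alpha+\langle w,x'\rangle v/(2\beta)$ has norm at most $1$. On the ellipsoid $\{(\alpha,\beta y):y\in B^{d-1}\}$, the corresponding model equals
$$g(z,\eta)+\varphi(\langle w,y\rangle/2). \tag{6}$$
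From now on we identify this ellipsoid with $B^{d-1}$.

**Lemma 14.** *There is a constant $C_0$ such that the following holds for $d\ge C_0$ and $0<\epsilon\le d^{-C_0}$. There are a constant $c_0$ and a function $\psi$ such that $y\mapsto c_0+\psi(\langle w,y\rangle)$ is a model on one common ellipsoid for every unit $w$, and*
$$\max_{|t|\le1/2}\psi(t)=\epsilon,\qquad|\psi(t)|\lesssim\epsilon\,(d^{-q/2}+|t|^q)\quad(|t|\le1).$$

*Proof.* Consider the semianalytic set of tuples $(z,v,\eta,a)$ with $(z,v,\eta)$ as in (1), $a>0$, and $|\varphi|_{q-1}^2<a^2|\varphi|_\nu^2$. By the minimality of $q$, Lemma 6 and compactness, its closure contains a point with $a=0$.

Curve selection (Fact 4) gives an analytic arc, with parameter $s$, that leads from this point into the set. For small $s>0$ we have $a\lesssim s$ and $|\varphi|_\nu\gtrsim s^{C_1}$ for some $C_1$. Taking $s=d^{-q/2}$ gives a function $\varphi$ with
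$$|\varphi|_{q-1}\lesssim d^{-q/2}|\varphi|_\nu,\qquad|\varphi|_\nu\ge d^{-O(1)} .$$

By Lemma 6, the number $\mu=\max_{|\tau|\le1/4}|\varphi|$ is comparable to $|\varphi|_\nu$. By Lemma 6 and Cauchy's estimate, $|\varphi^{(q)}|\lesssim\mu$ on $[-1,1]$. Taylor's theorem gives $|\varphi(\tau)|\lesssim\mu(d^{-q/2}+|\tau|^q)$. Since $\epsilon\le\mu$ and $g$ is scalable, we may multiply (6) by $\pm\epsilon/\mu$. One of the signs proves the lemma. ∎

### 5.2 A fixed ellipsoid

The next lemma is also used for Theorem 5.

**Lemma 15.** *Let $D$ be a fixed action set, $V\in\mathbb R$, $\epsilon\ge T^{-1/2}$ and $h:D\to[\epsilon,\epsilon T]$. Suppose that a random model $f^*=V-h+F$ always has $\max_Df^*\ge V$, and that*
$$\mathbb EF(x)^2\le\frac{h(x)}{32\,\epsilon T}\qquad(x\in D).$$
*Then every policy has $\mathbb ER_T\ge\epsilon T/4$.*

*Proof.* Let $\tau\le T$ be the first time with $\sum_{t\le\tau}h(x_t)\ge\epsilon T$. This sum is at most $2\epsilon T$. Put $X=\sum_{t\le\tau}F(x_t)^2$.

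Let $\mathbb P$ be the joint law of $F$ and the history up to $\tau$. Let $\mathbb Q$ be the same law when the rewards have mean $V-h$. Under $\mathbb Q$ the history is independent of $F$, so $\mathbb E_{\mathbb Q}X\le1/16$.

Now $\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\mathbb E_{\mathbb Q}X\le1/32$. The inequalities of Markov and Pinsker give $\mathbb P(X>1/4)\le1/4+1/8$. When $X\le1/4$, the regret is at least $\epsilon T-\sqrt{TX}\ge\epsilon T/2$. ∎

Let $w$ be uniform on the sphere. Lemma 14 and Fact 3 give $\mathbb E\psi(\langle w,y\rangle)^2\lesssim\epsilon^2d^{-q}$. Apply Lemma 15 with $h\equiv\epsilon=c\sqrt{d^q/T}$ and $c$ small. This gives $\mathbb ER_T\gtrsim\sqrt{d^qT}$.

It remains to prove the bound $d\sqrt T$. Fix $\varphi$ with $\varphi'(0)\ne0$. With $\theta=\varphi'(0)w/2$, the model (6) is a constant plus $\langle\theta,y\rangle+O(\|\theta\|^2)$.

For the linear bandit on $B^n$ with $n\le2T$, every policy has expected regret at least $n\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=n^2/(48T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). For such $\theta$ the linear regret is always $O(d\sqrt T)$. The remainder term changes the regret by $O(d^2)$. It changes the law of the history by $O(d^2/\sqrt T)$ in total variation. Both effects are negligible for $T\ge d^C$, which proves part (i).

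### 5.3 Changing ellipsoids

Put $n=d-1$ and $\vartheta^2=A\ln T/n$, where $A$ is a large constant. If $\vartheta$ exceeds a small constant, then $d\lesssim\log T$ and part (ii) follows from part (i). Assume therefore that $\vartheta$ is small. Use Lemma 14 with $w$ uniform on the sphere and
$$\epsilon^2=\frac{cn}{T\vartheta^{2q}},$$
where $c$ is a small constant.

Call period $t$ a *hit* if the action $y_t$ satisfies $|\langle w,y_t\rangle|>\vartheta$. Let $L_t$ be the span of the actions at hits before $t$. The adversary offers the ellipsoid $D_t=B^n\cap L_t^\perp$. The actions at hits are orthogonal, so by Bessel's inequality there are at most $\vartheta^{-2}$ hits.

We claim that the event $\mathcal B=\{\|P_{L_{T+1}}w\|^2\ge3/4\}$ has probability at most $1/2$. Fix the policy's random seed, and let $\mathbb P$ be the joint law of $w$, the set $I$ of hit times, and the rewards.

Define a second law $\mathbb Q$ under which these three objects are independent:

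- $w$ is uniform on the sphere;
- $I$ is uniform among the subsets of $\{1,\dots,T\}$ of size at most $\vartheta^{-2}$;
- the rewards are independent $\mathcal N(c_0,1)$ variables.

Under both laws, the action sets and the actions are the same functions of $I$ and the rewards. Under $\mathbb Q$, the space $L_{T+1}$ is independent of $w$ and has dimension at most $n/4$. Fact 3 gives $\mathbb Q(\mathcal B)\le e^{-c_1n}$ for a universal $c_1>0$.

Under $\mathbb P$, the set $I$ is a function of $w$ and the rewards. It takes at most $(T+1)^{\vartheta^{-2}}$ values, so
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\vartheta^{-2}\ln(T+1)+\frac12\,\mathbb E\sum_t\psi(\langle w,y_t\rangle)^2\le\frac{3n}{A}+O(cn).$$
Here we used $|\psi|\le1$ at hits and $|\psi|\lesssim\epsilon\vartheta^q$ in the other periods. By data processing,
$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal B))}\le\frac12$$
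for large $A$, small $c$ and large $d$. This proves the claim.

Outside $\mathcal B$, the projection of $w$ onto every $L_t^\perp$ has norm at least $1/2$. The best action in $D_t$ then earns at least $c_0+\epsilon$. In a period without a hit, the player earns at most $c_0+O(\epsilon\vartheta^q)\le c_0+\epsilon/2$. There are at least $T/2$ such periods, so
$$\mathbb ER_T\ge\epsilon T/8\gtrsim\sqrt{d^{q+1}T/\log^qT}.$$
This proves Theorem 4. ∎

## 6 Conclusions

The flatness order determines the minimax regret of every scalable analytic architecture on ellipsoids, up to logarithms. The results are statistical: the policies are not claimed to run in polynomial time, and the hidden constants can be very large.

Two questions remain. Theorem 4(ii) needs an adaptive adversary, so for oblivious changing ellipsoids the regret is only located between our two rates. Theorem 5 uses a specially constructed activation, and we do not know whether tanh networks admit $\mathrm{poly}(d)\,\tilde O(\sqrt T)$ regret on arbitrary action sets.

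## A Useful tools

**Fact 1** (see Trefethen, 2017). The Chebyshev coefficients of a function analytic near a cube decay geometrically in the total degree. By Markov's inequality for polynomials, the partial sums therefore converge geometrically on the cube, together with their derivatives of any fixed order.

**Fact 2** (Kiefer and Wolfowitz, 1960; Awerbuch and Kleinberg, 2008). Let $\mathcal V$ be a $K$-dimensional space of bounded functions on a set $X$. There is a finitely supported distribution $\mu$ on $X$ with $\sup_Xv^2\le2K\,\mathbb E_\mu v^2$ for all $v\in\mathcal V$. If $X$ is compact and the functions are continuous, there are also points $x_1,\dots,x_K$ with $\sup_X|v|\le K\max_l|v(x_l)|$ for all $v\in\mathcal V$. These points are called a barycentric spanner.

**Fact 3** (see Vershynin, 2018, Chapter 5). Let $w$ be uniform on the unit sphere of $\mathbb R^n$.

- For $y\in B^n$ and integers $j\ge1$, we have $\mathbb E\langle w,y\rangle^{2j}\le(2j/n)^j$.
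- If $\dim L\le n/4$ and $n$ is large, then $\Pr(\|P_Lw\|^2\ge3/4)\le e^{-c_1n}$.
- Fix a $k$-dimensional subspace $S$. If $m\ge C\gamma^{-2}(k+\log(1/\delta))$ or $m=n$, then with probability at least $1-\delta$, projection onto a uniformly random $m$-dimensional subspace multiplies all norms on $S$ by $(1\pm\gamma)\sqrt{m/n}$.

**Fact 4** (Łojasiewicz, 1965). If $x$ lies in the closure of a semianalytic set $X$, there is a real-analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=x$ and $\gamma((0,1))\subseteq X$.

## B Omitted proofs

### B.1 Proof of Theorem 5

**Part (i).** Let $j\to\infty$, and put $N=(j+1)!$, $d_0=2N(4N)^j$ and $n=(4N)^{jN}$. For unit vectors $v,w\in\mathbb R^{d_0}$, define
$$x(v)=\Big(\tfrac v2,\ \big(2^{-i}v^{\otimes i!}\big)_{3\le i\le j}\Big),\qquad w_1=\big(\tfrac w2,0\big),\qquad w_2=\Big(\tfrac w2,\ \Big(\tfrac{2^i4^{-i!}}{(i!)!}\,w^{\otimes i!}\Big)_{3\le i\le j}\Big).$$
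All three vectors have squared norm at most $1/2$. Their dimension is at most $jd_0^{\,j!}\le jn^{1/j}$.

The function $G_w(x)=\sigma(\langle w_1,x\rangle)-\langle w_2,x\rangle$ is a model, and it is $2$-Lipschitz on the unit ball. Its linear term cancels the first terms of $\sigma$, so that
$$G_w(x(v))=\psi(\langle w,v\rangle),\qquad\psi(t)=\sum_{i>j}\frac{(t/4)^{i!}}{(i!)!}.$$
Put $\epsilon_0=\psi(1)$. Then $n^{-1/j}\le\epsilon_0\le1/32$, and $0\le\psi(t)\le\epsilon_0t^N$ on $[-1,1]$. For uniform $w$, Fact 3 gives $\mathbb E\langle w,v\rangle^{2N}\le1/n$.

Apply Lemma 15 to $D=\{x(v):\|v\|=1\}$ with $T=n$ and $h\equiv V=\epsilon=\epsilon_0$. The regret is at least $T^{1-1/j}/4$.

**Part (ii).** Draw $2n$ independent uniform unit vectors in $\mathbb R^{d_0}$. For each of them, the sum of the $2N$th powers of its inner products with the others has mean below $2$. By Markov's inequality, we can select $v_1,\dots,v_n$ with $\sum_l\langle v_i,v_l\rangle^{2N}\le5$ for every $i$.

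Choose unit vectors $u_1,\dots,u_n\in\mathbb R^{m+1}$ at mutual distances at least $\rho=n^{-1/m}$. They are obtained by lifting a maximal $\rho$-separated subset of $B^m$ to a hemisphere.

Let $D$ be the convex hull of the points $(u_i/2,x(v_i))$. With $l$ uniform on $\{1,\dots,n\}$, take
$$f^*(u,x)=\|u\|^2+\eta\,G_{v_l}(x),\qquad\eta=\frac{\rho}{32n},\qquad\epsilon=\eta\epsilon_0,\qquad T=n^3 .$$
Put $V=\frac14+\epsilon$, $h=V-\|u\|^2$ and $F=\eta G_{v_l}$. The value $V$ is attained at the $l$th vertex. For large $j$ we have $\epsilon\ge T^{-1/2}$ and $h\le\epsilon T$.

Consider the point $(u,x)$ of $D$ with convex weights $p_i$, and let $s=1-\max_ip_i$. Then
$$h-\epsilon=\frac18\sum_{i,i'}p_ip_{i'}\|u_i-u_{i'}\|^2\ge\frac{\rho^2s}{8}.$$
The vector $x$ is within $2s$ of some $x(v_i)$. Since $G_{v_l}$ is $2$-Lipschitz,
$$\mathbb EF(u,x)^2\le\frac{10\epsilon^2}{n}+32\eta^2s^2\le\frac1{32T}+\frac{\rho^2s}{256\,\epsilon T}\le\frac{h}{32\,\epsilon T}.$$
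Lemma 15 gives regret at least $\epsilon T/4\ge n^{2-1/m-1/j}/128$, as claimed. ∎

### B.2 Flatness orders in Table 1

The first two rows follow because (1) is then a polynomial of degree at most $j$ (with $j=1$ in the linear case), and is a multiple of $\tau^j$ at $z=0$. The network rows refer to $g=\sum_{i\le k}c_i\,\phi(z_i+\beta_i)$ with $|c_i|,|\beta_i|\le1$.

A combination of $m$ exponentials with bounded complex frequencies solves a monic linear differential equation of order $m$ with bounded coefficients. Its maximum on $[-1,1]$ is therefore controlled by its Taylor coefficients of orders below $m$.

For $\phi=\cos$, the function (1) is a combination of $2k+1$ exponentials, so $q\le2k$. A multiple of $(1-\cos a\tau)^k$ with small $a$ has the form (1), so $q=2k$.

For $\phi=\tanh$, multiplying (1) by $\prod_i\cosh(z_i+\beta_i+\tau v_i)$ gives a combination of $2^k$ exponentials. This factor is at least $1$ and has bounded derivatives, so $q\le2^k-1$.

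Conversely, take distinct small $v_i>0$. Some nonzero vector $(c_i)$ cancels the coefficients of $\tau,\tau^3,\dots,\tau^{2k-3}$ in $\sum_ic_i\tanh(v_i\tau)$. This odd function has a pole in $\mathbb C$, so it is not zero. Hence $q\ge2k-1$, and $q=3$ when $k=2$. ∎
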